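# The Sample Complexity of Variable Selection in Max-Affine Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many noisy observations are needed to identify the active covariates of a maximum of $k$ affine functions. The covariates are standard Gaussian in $\mathbb R^d$, at most $s$ of them are active, and each active one has mean absolute slope at least $\beta$. For $2\le k\le e^{cs}$, the minimax sample size is
$$\min\Big\{\frac{\sqrt{ks\log d}+\log d}{\beta^2},\ \frac{\log d}{\beta^4}\Big\}$$
up to powers of $\log(k\beta^{-1}\log d)$. When $\beta\asymp s^{-1/2}$, two pieces already require order $s^{3/2}\sqrt{\log d}$ observations, whatever the computational budget. Hence the $s\log d$ scaling that Kanj, Kim and Lee give for local estimation cannot be extended to exact support recovery. When the number of pieces is unrestricted and $s\ge2$ is fixed, the sample size for small $\beta$ has the exact order $(\beta^{-4}\log d)^{(s+3)/(s+7)}$. Both upper bounds follow from a dimension-free inequality for convex functions. It places the selection threshold at the geometric mean of the estimation error and the parametric rate.

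## 1 Introduction

We observe $n$ independent copies of $(x,y)$, where
$$y=f(x)+z,\qquad f(x)=\max_{j\in[k]}\big(\langle a_j,x\rangle+b_j\big),\qquad \|a_j\|\le1,\tag{1}$$
and $x\sim N(0,I_d)$ is independent of $z\sim N(0,1)$. The *support* $S(f)$ is the set of coordinates on which $f$ depends. The *influence* of coordinate $l$ is
$$I_l(f)=\mathbb E|\partial_lf(x)|=\sum_j\pi_j|a_{jl}|,$$
where $\pi_j$ is the probability that piece $j$ attains the maximum. For a linear model it is the magnitude of the $l$th coefficient.

Let $\mathcal F(k,s,\beta)$ consist of the functions (1) with at most $k$ pieces, $|S(f)|\le s$, and $I_l(f)\ge\beta$ for all $l\in S(f)$. For $k=\infty$ we admit every convex $1$-Lipschitz function with the last two properties. Let $n^\star=n^\star(k,s,d,\beta)$ be the least $n$ for which some estimator returns $S(f)$ with probability at least $3/4$ for every $f\in\mathcal F(k,s,\beta)$. Since $\sum_lI_l^2\le1$, the strongest signal that $s$ variables can share is $\beta\asymp s^{-1/2}$.

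**Motivation.** Kanj, Kim and Lee (2024) proposed model (1) for variable selection in convex regression. Their local analysis reaches a prescribed $\ell_2$ accuracy from $O(s\log(d/s))$ observations when the other parameters are fixed. Their guarantees for the support are more expensive:

1. Their spectral method (Theorem 3.1) has a sample size proportional to $s^2(\min_{l\in S}P_{ll})^{-2}$, where $P$ projects onto the span of the weights. Because $\operatorname{tr}P\le k$, this factor is at least $s^4/k^2$.
2. Thresholding their local estimate (Theorem 2.3) is justified once its $\ell_2$ error bound falls below $\beta$. This takes at least $\beta^{-2}s(k+\log(d/s))$ observations.

A linear model needs only order $\beta^{-2}\log d$ observations (Wainwright, 2009). We ask how much of this gap can be closed. Table 1 gives the answer.

| Source | Model | Type of bound | Sample size |
|---|---|---|---|
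| Wainwright (2009) | linear | upper and lower | $s\log d$ |
| Kanj et al. (2024), spectral | $k\le s$ pieces | upper | at least $s^4k^{-2}\log^2d$ |
| Kanj et al. (2024), local | $k$ pieces, warm start | upper | at least $s^2(k+\log(d/s))$ |
| **This paper** | $2\le k\le e^{cs}$ pieces | upper and lower, up to logarithms | $\min\{s^{3/2}\sqrt{k\log d}+s\log d,\ s^2\log d\}$ |

*Table 1: Exact support recovery at $\beta\asymp s^{-1/2}$.*

The closest nonparametric work is by Xu, Chen and Lafferty (2016). They showed that, under a condition on the covariate density, the additive projection of a smooth convex function retains every relevant variable. Their sample size is polynomial in $s$, whereas smoothness alone forces an exponential dependence (Comminges and Dalalyan, 2012). They measure the signal through the additive projection, and they give no matching lower bound. Work on dense max-affine models, from Ghosh et al. (2022) to the polynomial-time algorithm of Zhou (2026), concerns parameter estimation.

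**Contributions.** The first result shows that a second affine piece changes the power of $s$.

**Theorem 1.1 (Informal).** *For $2\le k\le e^{cs}$, up to powers of $\log(k\beta^{-1}\log d)$,*
$$n^\star\approx\min\big\{\beta^{-2}\big(\sqrt{ks\log d}+\log d\big),\ \beta^{-4}\log d\big\}.$$

The cap $\beta^{-4}\log d$ is the familiar rate of diagonal thresholding (Johnstone and Lu, 2009; Cai, Li and Ma, 2016). Our contribution is the behavior below this cap. The second result shows that, for fixed $s$, the cap can be beaten by a power even with infinitely many pieces.

**Theorem 1.2 (Informal).** *For $k=\infty$, fixed $s\ge2$ and small $\beta$, we have $n^\star\asymp(\beta^{-4}\log d)^{(s+3)/(s+7)}$.*

Both theorems can be read as
$$\beta^2\approx\varepsilon_n\sqrt{(\log d)/n},\tag{2}$$
where $\varepsilon_n$ is an estimation error. In the first, $\varepsilon_n=\min\{1,\sqrt{(ks+\log d)/n}\}$. In the second, $\varepsilon_n=n^{-2/(s+3)}$ is the rate for convex regression on the other $s-1$ variables (Balázs, György and Szepesvári, 2015).

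**Techniques and their sources.** Xu et al. observed that a zero diagonal entry of a positive semidefinite Hessian forces its whole row to vanish. Theorem 2.1 is a quantitative version of this observation on arbitrary convex cells. We prove it by localization (Lovász and Simonovits, 1993; Fradelizi and Guédon, 2004). Its curvature statistic is the analogue for functions of the convex influence of De, Nadimpalli and Servedio (2022).

Chi-square tests and random bump priors are standard (Ingster and Suslina, 2003). Square-root thresholds also arise in multi-task regression, where the cells are observed (Kolar, Lafferty and Wasserman, 2011). Our lower bound begins with a second-moment calculation of the kind used in phase retrieval (Mondelli and Montanari, 2019). That calculation loses a constant in each cell, which is too much for large $k$. We remove the loss by reverse hypercontractivity (Mossel, Oleszkiewicz and Sen, 2013).

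**Paper organization.** Section 2 gives the selection algorithm and its guarantee. Section 3 gives the matching lower bound. Section 4 treats general convex functions, and Section 5 states what remains open. The longer proofs are in the appendices.

**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences, and subscripts $s,p$ mark further dependence. We write $\gamma$ for the standard Gaussian measure in any dimension. For functions, $\|\cdot\|_2$ is the norm of $L^2(\gamma)$. Throughout, $L=\log(2k\beta^{-1}\log d)$.

## 2 Variable Selection by Cellwise Testing

### 2.1 Selection Algorithms

We first subtract one independent response from all the others. Since $\operatorname{Var}y\le2$, the shifted function satisfies
$$|\mathbb Ef|\le15\tag{3}$$
with probability at least $0.99$. All upper bounds are proved on this event, where Gaussian concentration gives $\mathbb Ee^{c_0y^2}\le2$ for an absolute $c_0>0$.

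Let $\Lambda\ge1$ and $n\ge C\Lambda$. By the inequalities of Chebyshev and Hoeffding, the median of $\lceil8\Lambda\rceil$ block means estimates either $\mathbb E[yx_l]$ or $\mathbb E[y(x_l^2-1)]$ within $C_1\sqrt{\Lambda/n}$, except with probability $e^{-\Lambda}$.

When coordinate $l$ is under test, write $x=(w,t)$ with $t=x_l$. Algorithm 1 looks for curvature in $t$, and for a slope in $t$ whose sign may depend on the cell containing $w$.

> **Algorithm 1: Cellwise test**
>
> **Input:** a coordinate $l$, a partition $\mathcal P$ of $\mathbb R^{d-1}$ into at most $K$ convex cells, a level $\Lambda$, and three batches of $n$ samples.
>
> 1. From batch 1, compute the median-of-means estimate $\hat r$ of $\mathbb E[y(t^2-1)]$.
> 2. From batch 2, compute $M_A=\sum_iy_it_i\mathbb 1_A(w_i)$ and $Y_A=\sum_iy_i^2\mathbb 1_A(w_i)$ for $A\in\mathcal P$. Compute $M'_A,Y'_A$ likewise from batch 3.
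> 3. With $p_A=\gamma(A)+1/K$, set $U=\sum_AM_AM'_A/(n^2p_A)$ and $\sigma_A=\sqrt{Y_AY'_A}/(n^2p_A)$.
>
> **Output:** select $l$ if $\hat r>C_1\sqrt{\Lambda/n}$ or $U>2\|\sigma\|_2\sqrt\Lambda+2\|\sigma\|_\infty\Lambda$.

Algorithm 2 takes its partitions from a pilot fit. The fitted cells need not resemble the true ones.

> **Algorithm 2: Selection with a pilot fit**
>
> 1. For each $T\subset[d]$ with $|T|\le s$, take a maximal $\beta$-separated subset, in $L^2(\gamma)$, of the members of $\mathcal F(k,s,\beta)$ that satisfy (3) and have support $T$.
> 2. Let $\hat f$ minimize the squared loss on $n$ samples over the union of these sets.
> 3. For each $l$, let $\mathcal P_l$ consist of the cells of $w\mapsto\hat f(w,0)$, with ties going to the smallest index.
> 4. For each $l$, run Algorithm 1 on $\mathcal P_l$ in $J=\lceil\log_2(100s)\rceil$ rounds, with $K=k$ and $\Lambda=\log(200dJ)$. Each round uses fresh samples, shared by all coordinates.
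>
> **Output:** the coordinates selected at least once.

### 2.2 Theoretical Analysis of Selection

Averaging over $t\sim N(0,1)$, define
$$g(w)=\mathbb E_tf(w,t),\qquad q(w)=\mathbb E_t[tf(w,t)],\qquad r(w)=\mathbb E_t[(t^2-1)f(w,t)].$$
Put $\bar r=\mathbb Er(w)=\mathbb E[y(t^2-1)]$ and $\mu_A=\mathbb E[q\mathbb 1_A]=\mathbb E[yt\mathbb 1_A(w)]$. The approximation error of a partition is
$$e(\mathcal P)=\sum_{A\in\mathcal P}\ \inf_{\ell\text{ affine}}\mathbb E\big[|g-\ell|\mathbb 1_A\big].$$

**Theorem 2.1.** *Let $f$ be convex and Lipschitz, and let $\mathcal P$ be a finite partition into convex cells. Then $\bar r\ge0$ and*
$$I_l(f)\le\sum_{A\in\mathcal P}|\mu_A|+C\sqrt{e(\mathcal P)\,\bar r}+3\bar r.\tag{4}$$
*If $\mathcal P$ consists of the cells of $\hat f(\cdot,0)$ for a max-affine $\hat f$, then $e(\mathcal P)\le C_0(\|\hat f-f\|_2+\bar r)$ for an absolute $C_0\ge1$.*

The proof is in Appendix A. Curvature escapes detection only when $\bar r\lesssim\sqrt{(\log d)/n}$, so the middle term of (4) explains (2). The next two lemmas are proved in Appendix B.

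**Lemma 2.2.** *Let $f$ be convex and $1$-Lipschitz, and assume (3). Suppose that $\beta\le1$, $\varepsilon\ge0$, $n\ge K$, and*
$$\beta^2\ge C\Big(\varepsilon\sqrt{\frac\Lambda n}+\frac{\sqrt{K\Lambda}+\Lambda\log^2(2K)}n\Big).\tag{5}$$
*If $l\notin S(f)$, Algorithm 1 selects $l$ with probability at most $2e^{-\Lambda}$. If $I_l(f)\ge\beta$ and $e(\mathcal P)\le C_0(\varepsilon+\bar r)$, it selects $l$ with probability at least $1/2$.*

**Lemma 2.3.** *Let $f\in\mathcal F(k,s,\beta)$ satisfy (3), with $\beta\le1/2$, $s\le\beta^{-2}$ and $d\ge2$. If $n\ge C\beta^{-2}\log(2k)\log d$, then with probability at least $0.97$,*
$$\|\hat f-f\|_2\le C\Big(\beta+\sqrt{ks\log(1/\beta)/n}\Big).$$

The usual term $s\log d$ is absent from this bound, because every wrongly included variable adds a definite amount of squared error.

**Theorem 2.4.** *For $k\ge1$, $d\ge\max\{2,s\}$ and $\beta\le1/2$,*
$$n^\star\le C\min\Big\{\frac{\log(2s)}{\beta^2}\Big(\sqrt{ks\log(1/\beta)\log d}+\log^2(2k)\log d\Big),\ \frac{\log d}{\beta^4}\Big\}.$$

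*Proof.* For the partition with one cell, the Gaussian Poincaré inequality gives $e(\mathcal P)\le1$. Then (4) reads $I_l\le|\mathbb E[yx_l]|+C\sqrt{\bar r}+3\bar r$. Both moments vanish for an inactive coordinate, and one of them is at least $c\beta^2$ in magnitude for an active one. Thresholding their median-of-means estimates proves the second bound.

For the first bound we may assume $s\le\beta^{-2}$, since $\sum_lI_l^2\le1$. We may also assume $ks\le\beta^{-4}\log d$, since otherwise the second bound implies the first. Run Algorithm 2 with
$$n=\Big\lceil C\beta^{-2}\Big(\sqrt{ks\log(1/\beta)\log d}+\log^2(2k)\log d\Big)\Big\rceil.$$
Then $n\ge k$, and (5) holds with $\varepsilon$ equal to the bound in Lemma 2.3. On the event of that lemma, Theorem 2.1 gives $e(\mathcal P_l)\le C_0(\varepsilon+\bar r)$ for every $l$. By Lemma 2.2, the conditional probability of an error is at most $2dJe^{-\Lambda}+s2^{-J}\le0.02$. In total, $1+(1+3J)n$ samples are used. ∎

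No separation between the pieces and no lower bound on the $\pi_j$ is required.

## 3 Lower Bound for Sparse Max-Affine Regression

### 3.1 Construction of Hard Instances

Consider two pieces whose difference involves an unknown direction $u$. The slope in the coordinate to be found changes sign across the crease between them. If the crease is too shallow for $u$ to be estimated, the two slopes cancel, and only a second-order effect remains visible. With more pieces, we place an independent crease in each of about $k$ known regions.

Let $p$ be the largest integer with $3\cdot2^{p-1}\le k$, and let $m=s-p-1$. Call $\epsilon\in\{\pm1\}^p$ even or odd according to its number of minus signs. The number $K$ of even patterns satisfies $k/6\le K\le k/2$. When $k=2$ we have $p=0$: the empty pattern is even, and all terms involving $v$ below are omitted.

Split the first $s-1$ coordinates into $v\in\mathbb R^p$ and $w\in\mathbb R^m$. Let $t=x_l$ for an unknown $l\in\{s,\dots,d\}$. Given $\kappa>0$, set
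$$\alpha=\frac1{2\sqrt p},\qquad\lambda=\frac\kappa2,\qquad\tau=\Big(\frac{4\beta}\lambda\Big)^2,\qquad B=C_2\sqrt L,\qquad\delta=\lambda B,$$
where $C_2$ is a large absolute constant. For each even $\epsilon$, draw $u_\epsilon$ independently and uniformly from $\{\pm m^{-1/2}\}^m$. Put $\zeta_\epsilon=\sqrt{1-\tau}\,\langle u_\epsilon,w\rangle+\sqrt\tau\,t$, and define
$$f(x)=\frac{\langle\mathbf 1,w\rangle}{2\sqrt m}+\max\Big\{\max_{\epsilon\text{ odd}}\big(\alpha\langle\epsilon,v\rangle+\delta\big),\ \max_{\epsilon\text{ even}}\big(\alpha\langle\epsilon,v\rangle+\lambda|\zeta_\epsilon|\big)\Big\}.\tag{6}$$
This function has at most $k$ pieces. The odd pieces are buffers that keep the creases from interacting.

### 3.2 Theoretical Analysis of the Hard Instances

**Theorem 3.1.** *Let $k\ge2$, $s\ge C\log k$, $d\ge2s$, $\beta\le1/(4\sqrt s)$, and $16\beta\le\kappa\le cL^{-2}$. Every function (6) belongs to $\mathcal F(k,s,\beta)$. Its weight vectors are $\kappa$-separated, its nonzero weights have magnitude at least $\beta$, and $\min_j\pi_j\ge1/(5k)$. If*
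$$n\le c\min\Big\{\frac{ks}{\kappa^2\log^2k},\ \frac{\kappa^2\log d}{\beta^4}\Big\},\tag{7}$$
*then every estimator misses the support of one of these functions with probability greater than $1/4$.*

The proof is in Appendix C. The first term of (7) reflects the cost of learning the creases, and the second the cost of detecting curvature in $t$. Balancing them gives the main result.

**Theorem 3.2.** *Let $k\ge2$, $s\ge C\log k$, $d\ge2s$ and $\beta\le1/(4\sqrt s)$. Then*
$$n^\star\ge c\min\Big\{\frac{\sqrt{ks\log d}}{\beta^2\log k},\ \frac{\log d}{\beta^4L^4}\Big\}+\frac{c\log d}{\beta^2}.\tag{8}$$
*Consequently $cL^{-4}N\le n^\star\le CL^3N$, where $N=\min\{\beta^{-2}(\sqrt{ks\log d}+\log d),\ \beta^{-4}\log d\}$.*

*Proof.* We use Fano's inequality in the following form. Given laws $P_1,\dots,P_M$ and any reference law $R$, the average probability of identifying the index is at most
$$\big(\max_l\mathrm{KL}(P_l\|R)+\log2\big)/\log M.\tag{9}$$
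The models $f=\beta x_l$ have divergence $n\beta^2/2$ from $f=0$. Hence $n^\star\ge c\beta^{-2}\log d$.

Now choose
$$\kappa^2=\min\Big\{\frac{\beta^2}{\log k}\sqrt{\frac{ks}{\log d}},\ c^2L^{-4}\Big\}.$$
The minimum in (7) is then its second entry. If $\kappa\ge16\beta$, Theorem 3.1 gives $n^\star\ge c\kappa^2\beta^{-4}\log d$. Otherwise this inequality follows from the linear bound. This proves (8), and Theorem 2.4 supplies the upper bound. ∎

**Remark 3.3.**

1. For $k=2$ and $\beta=1/(4\sqrt s)$, the lower bound is $c(s^{3/2}\sqrt{\log d}+s\log d)$. The upper bound exceeds it by a factor of at most $C\log^{3/2}s$.
2. The lower bound holds even if $s-1$ of the $s$ active coordinates are revealed.
3. The hard instances lie in the class $\Theta(s,\kappa,\pi_{\min})$ of Kanj et al., with $\pi_{\min}=1/(5k)$. In item 1 the separation is $\kappa\asymp(s\log d)^{-1/4}$. Thus Theorem 3.2 limits uniform guarantees, and it does not contradict statements made for fixed parameters.

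## 4 Variable Selection for General Convex Functions

For fixed $s$, a deterministic grid can replace the pilot fit. The logarithmic gaps then disappear.

**Theorem 4.1.** *Let $s\ge2$, $d\ge C_s$ and $\beta\le(\log d)^{-4}$. Then*
$$c_s\Big(\frac{\log d}{\beta^4}\Big)^{\frac{s+3}{s+7}}\le n^\star(\infty,s,d,\beta)\le C_s\Big(\frac{\log d}{\beta^4}\Big)^{\frac{s+3}{s+7}}.$$

The proof is in Appendix D. Equivalently, the weakest detectable influence has order $(\log d)^{1/4}n^{-1/4-1/(s+3)}$. For comparison, the classical detection rate for twice smooth signals in $s$ variables is $n^{-4/(s+8)}$ (Ingster and Suslina, 2003), whose exponent tends to zero as $s$ grows.

## 5 Discussion

The support guarantees for sparse max-affine regression can be improved to the rate of Theorem 3.2, and beyond that only by logarithmic factors. Each active coordinate must pay for the square root of the number of unknown weights, a cost that is absent from the linear model.

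Several questions remain. The bounds for finite $k$ differ by powers of $L$, and the lower bound requires $s\ge C\log k$. Algorithm 2 takes exponential time. This may be unavoidable, since the two-piece model includes sparse phase retrieval, where efficient methods are believed to need about $s^2$ samples. Finally, we measure influence in $L^1$ and assume Gaussian covariates. The lower bounds carry over to the weaker condition $\mathbb E(\partial_lf)^2\ge\beta^2$, but we have not proved matching upper bounds under it.

## References

- G. Balázs, A. György and C. Szepesvári. Near-optimal max-affine estimators for convex regression. *AISTATS*, 2015.
- T. Cai, X. Li and Z. Ma. Optimal rates of convergence for noisy sparse phase retrieval via thresholded Wirtinger flow. *Ann. Statist.* 44, 2016.
- L. Comminges and A. Dalalyan. Tight conditions for consistency of variable selection in the context of high dimensionality. *Ann. Statist.* 40, 2012.
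- A. De, S. Nadimpalli and R. Servedio. Convex influences. *ITCS*, 2022.
- M. Fradelizi and O. Guédon. The extreme points of subsets of $s$-concave probabilities and a geometric localization theorem. *Discrete Comput. Geom.* 31, 2004.
- A. Ghosh, A. Pananjady, A. Guntuboyina and K. Ramchandran. Max-affine regression: parameter estimation for Gaussian designs. *IEEE Trans. Inf. Theory* 68, 2022.
- Yu. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
- I. Johnstone and A. Lu. On consistency and sparsity for principal components analysis in high dimensions. *JASA* 104, 2009.
- H. Kanj, S. Kim and K. Lee. Sparse max-affine regression. arXiv:2411.02225, 2024.
- M. Kolar, J. Lafferty and L. Wasserman. Union support recovery in multi-task learning. *JMLR* 12, 2011.
- L. Lovász and M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms* 4, 1993.
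- M. Mondelli and A. Montanari. Fundamental limits of weak recovery with applications to phase retrieval. *Found. Comput. Math.* 19, 2019.
- E. Mossel, K. Oleszkiewicz and A. Sen. On reverse hypercontractivity. *Geom. Funct. Anal.* 23, 2013. arXiv:1108.1210.
- M. Wainwright. Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Inf. Theory* 55, 2009.
- M. Xu, M. Chen and J. Lafferty. Faithful variable screening for high-dimensional convex regression. *Ann. Statist.* 44, 2016.
- F. Zhou. Linear regression with self-selection bias in polynomial time. arXiv:2611.17228, 2026.

## Appendix A: Proof of Theorem 2.1

Every convex $\chi$ on $[-a,a]$ satisfies
$$|\chi(0)|+a|\chi'(0+)|\le CM,\qquad M=\frac1a\int_{-a}^a|\chi|.\tag{10}$$
Indeed, Jensen's inequality gives $\chi\le M$ on $[-a/2,a/2]$. Some $b$ in this interval has $|\chi(b/2)|\le2M$, so $\chi(0)\ge2\chi(b/2)-\chi(b)\ge-5M$. The chords from $0$ to $\pm a/2$ then bound the slope.

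**Lemma A.1.** *Let $\varphi,\hat\varphi$ be convex Lipschitz functions on $\mathbb R$. Put $g=\mathbb E\varphi(t)$, $q=\mathbb E[t\varphi(t)]$ and $r=\mathbb E[(t^2-1)\varphi(t)]$. Then*
$$r\ge0,\qquad\mathbb E|\varphi'-q|\le3r,\qquad|\hat\varphi(0)-g|\le C(\mathbb E|\hat\varphi-\varphi|+r).$$

*Proof.* Let $\phi$ and $\bar\Phi$ be the Gaussian density and tail. Integration by parts gives $q=\mathbb E\varphi'$ and $r=\int\phi\,d\varphi'\ge0$. With $\ell(t)=\varphi(0)+\varphi'(0+)t$, Fubini's theorem gives
$$\mathbb E|\varphi'-\varphi'(0+)|=\int\bar\Phi(|a|)\,d\varphi'(a)\le\sqrt{\pi/2}\,r,$$
$$\mathbb E|\varphi-\ell|=g-\varphi(0)=\int\mathbb E(t-|a|)_+\,d\varphi'(a)\le r.$$
Recentering at $q$ at most doubles the first quantity. For the last claim, apply (10) to $\hat\varphi-\ell$ on $[-1,1]$. ∎

**Lemma A.2.** *Let $g,q,r$ be smooth functions on $\mathbb R^p$ with*
$$\begin{pmatrix}\nabla^2g&\nabla q\\\nabla q^\top&r\end{pmatrix}\succeq0.\tag{11}$$
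*Every compactly supported log-concave probability measure $\nu$ satisfies*
$$\big(\mathbb E_\nu|q-\mathbb E_\nu q|\big)^2\le C\,\mathbb E_\nu|g|\cdot\mathbb E_\nu r.$$

*Proof.* First let $\nu$ have a log-affine density on a segment. The statement is affine invariant, so we may take the density to be $\rho(v)=e^{-av}$ on $[0,b]$ with $a\ge0$. Its distribution function $F$ satisfies $\rho=1-aF$. Hence $a\le1$ and $1-F\le\rho\le1$.

Let $v_0$ be the median and $M=\min\{F,1-F\}$. By (11), $q'^2\le g''r$, so
$$\mathbb E_\nu|q-q(v_0)|\le\int M|q'|\le\Big(\int\frac{M^2}\rho g''\Big)^{1/2}(\mathbb E_\nu r)^{1/2}.$$
Define $N(v)=\int_v^b(1-F)$ for $v\ge v_0$ and $N(v)=\int_0^vF$ for $v<v_0$. On either range of integration the density is at most $2\rho(v)$, and therefore $N\ge M^2/(4\rho)$. It follows that
$$\int\frac{M^2}\rho g''\le4\int Ng''=4\,\mathbb E_\nu\big[g(v)-g(v_0)-g'(v_0)(v-v_0)\big].$$
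We have $\mathbb E_\nu|v-v_0|\le\mathbb E_\nu v=\int(1-F)\le1$. Also, $[v_0-\frac14,v_0+\frac14]$ lies in $\{\frac14\le F\le\frac34\}$, where $\rho\ge\frac14$. By (10), the last display is at most $C\,\mathbb E_\nu|g|$. This settles the case of a segment.

For the general case we use Theorems 1 and 2 of Fradelizi and Guédon (2004). Let $q,h$ be continuous on a compact convex set. Among log-concave probability measures on that set with $\mathbb E_\nu q\ge0$, the maximum of $\mathbb E_\nu h$ is attained at a point mass, or at a log-affine measure on a segment with $\mathbb E_\nu q=0$.

Center $q$ under the given $\nu$. For $\omega>0$, take $h=\max\{-q,0\}-C(\omega|g|+r/\omega)$. Both kinds of extremal measure give $\mathbb Eh\le0$, the second by the case just proved. Thus $\frac12\mathbb E_\nu|q|\le C(\omega\mathbb E_\nu|g|+\mathbb E_\nu r/\omega)$. Optimizing over $\omega$ finishes the proof. ∎

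*Proof of Theorem 2.1.* After Gaussian mollification of $f$, the matrix (11) equals $\mathbb E_t\nabla^2f$ and is positive semidefinite. It is unchanged when an affine $\ell$ is subtracted from $g$.

For a cell $A$ of positive measure, apply Lemma A.2 to $\gamma$ conditioned on the intersection of $A$ with a ball. Let the ball grow and then remove the mollification, under which $g,q,r$ converge uniformly. We obtain
$$\mathbb E[|q|\mathbb 1_A]\le|\mu_A|+C\sqrt{\mathbb E[|g-\ell|\mathbb 1_A]\ \mathbb E[r\mathbb 1_A]}.$$
Minimize over $\ell$ and sum over $A$ using Cauchy–Schwarz. Lemma A.1 gives $I_l\le\mathbb E|q|+3\bar r$, and (4) follows.

If $\hat f(\cdot,0)$ is affine on each cell, then $e(\mathcal P)\le\mathbb E|g(w)-\hat f(w,0)|$. The last claim of Lemma A.1, applied for each $w$, bounds this by $C_0(\|\hat f-f\|_2+\bar r)$. ∎

## Appendix B: Proofs of the Lemmas for Theorem 2.4

### B.1 Proof of Lemma 2.2

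Suppose $l\notin S(f)$. Then $\bar r=0$, so the first criterion holds with probability at most $e^{-\Lambda}$. Given all $(w_i,y_i)$, the statistic $U$ has the law of $\sum_A\sigma_AG_AG'_A$ with independent standard Gaussians $G_A,G'_A$. For $0\le a\le1/(2\|\sigma\|_\infty)$,
$$\mathbb Ee^{aU}=\prod_A(1-a^2\sigma_A^2)^{-1/2}\le e^{a^2\|\sigma\|_2^2}.$$
Markov's inequality with $a=\min\{\sqrt\Lambda/\|\sigma\|_2,\ 1/(2\|\sigma\|_\infty)\}$ bounds the probability of the second criterion by $e^{-\Lambda}$.

Now suppose $I_l\ge\beta$. If $\bar r>2C_1\sqrt{\Lambda/n}$, the first criterion holds with probability at least $1-e^{-1}$. Otherwise (4) and (5) give $\sum_A|\mu_A|\ge\beta/2$. Define $V=(yt\mathbb 1_A(w)/\sqrt{p_A})_{A\in\mathcal P}$. Since $\sum_Ap_A\le2$,
$$\mathbb EU=\|\mathbb EV\|^2=\sum_A\mu_A^2/p_A\ge\beta^2/8.$$
For any random variable $X$, Cauchy–Schwarz gives
$$\sum_A\frac{(\mathbb E[X^2\mathbb 1_A])^2}{p_A^2}\le\sum_A\frac{\mathbb E[X^4\mathbb 1_A]}{p_A}\le K\,\mathbb EX^4.\tag{12}$$
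The covariance $\Sigma$ of $V$ is dominated by the diagonal matrix $\mathbb EVV^\top$. Taking $X=yt$ in (12) yields $\|\Sigma\|_F\le C\sqrt K$. Since $U$ is the inner product of two independent sample means of $V$,
$$\operatorname{Var}U\le CK/n^2+C\sqrt K\,\mathbb EU/n.$$
By (5) and Chebyshev's inequality, $U\ge\beta^2/16$ with probability at least $0.9$.

It remains to bound the threshold. Taking $X=y$ in (12) gives $\|\sigma\|_2\le C\sqrt K/n$ with probability at least $0.99$. Put $b=\log(8K)$. Hölder's inequality and $p_A\ge1/K$ give
$$\mathbb E[e^{c_0y^2/b}\mathbb 1_A]\le2p_A^{1-1/b}\le2ep_A,\qquad\text{so}\qquad\mathbb Ee^{c_0Y_A/b}\le e^{2enp_A}.$$
Since $np_A\ge1$, a union bound shows that all $Y_A,Y'_A$ are at most $Cb^2np_A$ with probability at least $0.98$. Then $\|\sigma\|_\infty\le Cb^2/n$, and (5) puts the threshold below $\beta^2/16$. ∎

### B.2 Proof of Lemma 2.3

**Lemma B.1.** *If $F$ is a maximum of $k$ affine functions, then $\mathbb E\|\nabla F\|\le C\sqrt{\log(2k)\operatorname{Var}F}$ under $\gamma$.*

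*Proof.* Assume $\mathbb EF=0$ and set $h=(\log3k)^{-1/2}$. On the set $\Omega$ where $\nabla F$ exists and is nonzero, let $T(x)=x+h\nabla F(x)/\|\nabla F(x)\|$. Convexity gives $F(T(x))-F(x)\ge h\|\nabla F(x)\|$.

The map $T$ is injective, because $x$ is the unique minimizer of $F$ on the closed ball of radius $h$ about $T(x)$. It is a piecewise translation by at most $k$ vectors $he_j$ with $\|e_j\|=1$. Hence
$$\int_\Omega|F\circ T|\,d\gamma\le\mathbb E\big[|F(x)|\max_je^{h\langle e_j,x\rangle}\big].$$
Jensen's inequality with exponent $h^{-2}$ gives $\mathbb E\max_je^{2h\langle e_j,x\rangle}\le(ke^{2/h^2})^{h^2}\le e^3$. Therefore $h\,\mathbb E\|\nabla F\|\le(1+e^{3/2})\|F\|_2$. ∎

*Proof of Lemma 2.3.* Let $f'$ be a candidate, and put $\Delta=f'-f$ and $E=S(f')\setminus S(f)$. With the coordinates outside $E$ fixed, $f$ is constant. Lemma B.1 and Jensen's inequality therefore give
$$\beta\sqrt{|E|}\le\mathbb E\|\nabla_Ef'\|\le C\sqrt{\log(2k)}\,\|\Delta\|_2.\tag{13}$$

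Next we count the candidates with a given support $T$. Discard the pieces that are never uniquely maximal. By (3), $|f'(0)|\le15+\sqrt s$. Raising every intercept below $f'(0)-b$ to that value changes $f'$ by at most $(2\|x_T\|-b)_+\le\|x_T\|^2/b$. For $b=Cs/\beta$, this has norm at most $\beta/8$. Rounding each parameter to a multiple of $c\beta/s$ costs at most another $\beta/8$. Distinct candidates have distinct roundings, and $s\le\beta^{-2}$. So there are at most $e^H$ of them, where $H=Cks\log(1/\beta)$.

We also need $\|\Delta\|_2^2\le C\,\mathbb E\min\{\Delta^2,1\}$. The function $\Delta$ is $2$-Lipschitz with $|\mathbb E\Delta|\le30$, so this is immediate when $\mathbb P(|\Delta|>1)\ge1/2$. Otherwise Gaussian isoperimetry gives $\mathbb P(|\Delta|>1+2a)\le\mathbb P(|\Delta|>1)e^{-a^2/2}$ for $a\ge0$, and integration proves the claim.

Let $W(f')=\sum_i(\Delta(x_i)^2-2z_i\Delta(x_i))$ be the excess loss. The preceding claim implies
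$$\mathbb Ee^{-W(f')/4}=\big(\mathbb Ee^{-\Delta^2/8}\big)^n\le e^{-2cn\|\Delta\|_2^2}.$$
Some candidate lies within $\beta$ of $f$. By the inequalities of Markov and Chebyshev, its excess loss is at most $W_0=C(1+n\beta^2)$ with probability at least $0.98$.

At most $2^sd^j$ supports have $|E|=j$. By (13), the probability that some candidate has both $\|\Delta\|_2\ge\varepsilon$ and $W(f')\le W_0$ is at most
$$e^{W_0/4-cn\varepsilon^2}\,e^H\,2^s\sum_{j\ge0}d^j\exp\Big(-\frac{c'nj\beta^2}{\log(2k)}\Big).$$
The series is at most $2$ under the hypothesis on $n$. For $\varepsilon^2=C(\beta^2+H/n)$, the whole expression is at most $0.01$. ∎

## Appendix C: Proof of Theorem 3.1

### C.1 Auxiliary Lemma for a Single Crease

We use Corollary 1.11 of Mossel, Oleszkiewicz and Sen (2013). On a finite product probability space, let $T_\theta$ be the operator that keeps each coordinate with probability $\theta$ and resamples it otherwise. For positive $G$, $j>0$ and $\theta\le1/(2+2j)$,
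$$\big(\mathbb E(T_\theta G)^{-j}\big)^{-1/j}\ge\big(\mathbb E\sqrt G\big)^2.\tag{14}$$
For $G$ bounded away from $0$ and $\infty$, this extends to general factor spaces by conditioning on products of finite $\sigma$-fields.

**Lemma C.1.** *Let $K\ge1$, $\theta=1/(2+12\log(2K))$, $m\ge16\log(2K)$ and $\tau\le1/4$. Let $u$ be uniform on $\{\pm m^{-1/2}\}^m$, let $(w_i,t_i)_{i\le N}$ be independent standard Gaussian vectors, and put $\zeta_i=\sqrt{1-\tau}\langle u,w_i\rangle+\sqrt\tau\,t_i$. Given these, let the outputs $o_i$ be independent, with density $1+D_i(\zeta_i,\cdot)$ relative to their marginal laws $Q_i$. Suppose that each $D_i$ is even in its first argument and that*
$$|D_i|\le\theta/2,\qquad\Gamma:=\sum_i\|D_i\|^2_{L^2(\gamma\otimes Q_i)}\le\theta^2m/4.$$
*Let $P$ be the law of $(w_i,o_i,t_i)_{i\le N}$. There is a law $R$ for $(w_i,o_i)_{i\le N}$ such that*
$$\mathrm{KL}(P\,\|\,R\otimes\gamma)\le C(\Gamma\tau^2+1/K).$$

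*Proof.* Let $Q$ be the law under which all $w_i,t_i,o_i$ are independent with their given marginals. Expectations over the data refer to $Q$. Define
$$Z=\frac{dP}{dQ}=\mathbb E_u\prod_i(1+D_i),\qquad Z_0=\mathbb E_tZ.$$

*Second moments.* For fixed $o$, the function $D_i(\cdot,o)$ is even and has Gaussian mean zero. If $\zeta,\zeta'$ are standard Gaussians with correlation $a$, its Hermite expansion gives
$$\Psi_i(a):=\mathbb E[D_i(\zeta,o)D_i(\zeta',o)]=\sum_{j\ge1}c_{ij}a^{2j},\qquad c_{ij}\ge0,\quad\sum_{i,j}c_{ij}=\Gamma.$$
Put $F=\prod_i(1+\Psi_i)$, so that $F(a)\le e^{\Gamma a^2}$. Let $\rho=\langle u,u'\rangle$ for an independent copy $u'$, and let $\rho_0=(1-\tau)\rho$. Since $\rho$ is a mean of $m$ random signs, $\mathbb Ee^{b\rho^2}\le\sqrt2$ for $b\le m/4$. Thus
$$\mathbb EZ^2=\mathbb EF(\rho_0+\tau)\le\sqrt2\,e^{2\Gamma\tau^2},\qquad\mathbb EZ_0^2=\mathbb EF(\rho_0).$$
If $\Gamma\tau^2\ge1$, then $\mathrm{KL}(P\|Q)\le\log\mathbb EZ^2\le3\Gamma\tau^2$, and we are done. Assume from now on that $\Gamma\tau^2<1$.

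Since $F$ is even and $\rho$ is symmetric,
$$\mathbb E(Z-Z_0)^2=\tfrac12\mathbb E\big[F(\rho_0+\tau)+F(\rho_0-\tau)-2F(\rho_0)\big].$$
For $0\le a\le3/4$,
$$F''(a)\le F(a)\Big[\sum_i\Psi_i''(a)+\Big(\sum_i\Psi_i'(a)\Big)^2\Big]\le Ce^{\Gamma a^2}(\Gamma+\Gamma^2a^2)\le C\Gamma e^{2\Gamma a^2}.$$
So the event $|\rho|\le1/2$ contributes at most $C\Gamma\tau^2\,\mathbb Ee^{4\Gamma\rho^2}\le C\Gamma\tau^2$. Its complement contributes at most $2e^{\Gamma-m/8}\le1/K$. Hence
$$\mathbb E(Z-Z_0)^2\le C\Gamma\tau^2+1/K.\tag{15}$$

*Lower tail of $Z_0$.* Regard the pairs $(w_i,o_i)$ as the coordinates of a product space. Define
$$G=\mathbb E_u\prod_i\big(1+\theta^{-1}\mathbb E_{t_i}D_i\big).$$
Each factor has mean one and lies in $[1/2,3/2]$. Therefore $T_\theta G=Z_0$ and $\mathbb EG=1$. Moreover $\mathbb EG^2\le\mathbb Ee^{\Gamma\rho^2/\theta^2}\le2$, so Hölder's inequality gives $(\mathbb E\sqrt G)^2\ge1/2$. Taking $j=6\log(2K)$ in (14) yields $\mathbb EZ_0^{-j}\le2^j$. Consequently the event $\mathcal B=\{Z_0<1/(2e)\}$ satisfies
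$$Q(\mathcal B)\le(2K)^{-6}.\tag{16}$$

*Choice of reference.* Let $\eta=1/(2K)$, and let $R$ have density $Z_R=(1-\eta)Z_0+\eta$ relative to $Q$. The divergence in question equals
$$\mathbb E\big[Z\log(Z/Z_R)-Z+Z_R\big].$$
Outside $\mathcal B$, the integrand is at most $(Z-Z_R)^2/Z_R\le2e(Z-Z_R)^2$. By (15) and $\mathbb EZ_0^2\le C$, this part contributes at most $C(\Gamma\tau^2+1/K)$. On $\mathcal B$, the integrand is at most $\eta^{-1/2}Z^{3/2}+1$. By Hölder's inequality and (16), that part contributes at most
$$\sqrt{2K}\,(\mathbb EZ^2)^{3/4}(2K)^{-3/2}+(2K)^{-6}\le C/K.\qquad∎$$

### C.2 Proof of the Theorem

Fix $C_2$ large and then $c$ small. The hypotheses imply
$$m\ge s/2,\qquad\tau\le\tfrac14,\qquad\lambda\le\tfrac14,\qquad\delta\le1,\qquad p^{3/2}\delta\le\tfrac12,\qquad(B+1)\delta\le\theta/4,\tag{17}$$
with $\theta$ as in Lemma C.1. Also, (7) implies $\log(nk)\le4L$.

*Structure of the instances.* Let $a(v)=\delta-2\alpha\min_j|v_j|$, with $a=-\infty$ if $p=0$. By (17), $\mathbb P(a(v)<0)\ge1/2$, and this event is independent of $\epsilon=\operatorname{sign}v$. Any other pattern $\epsilon'$ has $\langle\epsilon',v\rangle\le\|v\|_1-2\min_j|v_j|$. So whenever $|\zeta_{\epsilon'}|\le B$ for all even $\epsilon'$,
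$$f(x)-\frac{\langle\mathbf 1,w\rangle}{2\sqrt m}-\alpha\|v\|_1=\begin{cases}\delta,&\epsilon\text{ odd},\\ \max\{a(v),\lambda|\zeta_\epsilon|\},&\epsilon\text{ even}.\end{cases}\tag{18}$$
The condition on the $\zeta_{\epsilon'}$ has probability at least $0.99$, is independent of $v$, and is symmetric in $(w,t)$. Hence every piece wins with probability at least $0.99\cdot2^{-p}/4\ge1/(5k)$.

Each weight vector has norm at most $2^{-1/2}+\lambda\le1$. Two pieces with the same pattern differ by $2\lambda=\kappa$, and pieces with different patterns differ by at least $2\alpha\ge\kappa$. The weights on $v$ have magnitude $\alpha\ge\beta$, and those on $w$ are at least $1/(4\sqrt m)\ge\beta$. The weight on $t$ is $\pm4\beta$ on the even pieces. An even piece wins whenever $\epsilon$ is even and $a(v)<0$, which has probability at least $1/4$. Thus $I_l\ge\beta$, and all the stated properties hold.

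*An idealized experiment.* For a sample $i$ whose pattern $\epsilon$ is even, put
$$\psi_i(\zeta)=\max\big\{a(v_i),\lambda\min\{|\zeta|,B\}\big\}-\max\{a(v_i),0\}.$$
This function is even and $\lambda$-Lipschitz, with values in $[0,\delta]$. Let $o_i=\psi_i(\zeta_\epsilon(x_i))+z_i$ if that number lies in $[-B,B]$, and let $o_i=*$ otherwise. For odd patterns let $o_i=z_i$.

With probability at least $0.99$, all $|\zeta_{\epsilon'}(x_i)|\le B$ and all $|z_i|\le B-1$. On this event, (18) recovers every $y_i$ from $(v_i,w_i,o_i)$. It therefore suffices to bound the success probability of estimators based on $(x_i,o_i)_{i\le n}$.

*Verifying Lemma C.1.* Condition on all $v_i$, and let $N_\epsilon$ count the samples with pattern $\epsilon$. Since $\mathbb Ee^{N_\epsilon}\le e^{2n/K}$, with probability at least $0.99$ every even pattern has $N_\epsilon\le2n/K+\log(100K)$. Work on this event. The groups of samples with different patterns are conditionally independent.

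The log-likelihood of any output is $(B+1)$-Lipschitz in the mean $\psi\in[0,1]$. For $|o|\le B$ its derivative is $o-\psi$. For $o=*$, use $\phi(b)/\bar\Phi(b)\le b+1$ for $b\ge0$. Thus (17) gives $|D_i|\le e^{(B+1)\delta}-1\le\theta/2$.

Let $\zeta,\zeta'$ be independent standard Gaussians. Convexity and data processing for the $\chi^2$ divergence give
$$\|D_i\|^2\le\mathbb Ee^{(\psi_i(\zeta)-\psi_i(\zeta'))^2}-1\le4\lambda^2=\kappa^2.$$
By (7), the group with pattern $\epsilon$ has $\Gamma_\epsilon\le\kappa^2N_\epsilon\le Ccs/\log^2k\le\theta^2m/4$.

*Conclusion.* Take the reference law from Lemma C.1 in each even group, and the true law in each odd group. Let all coordinates $x_s,\dots,x_d$ be independent standard Gaussians. The resulting product law $R$ does not depend on $l$. If $P_l$ is the conditional law of the data when the hidden coordinate is $l$, then
$$\mathrm{KL}(P_l\|R)\le C\sum_{\epsilon\text{ even}}\Big(\Gamma_\epsilon\tau^2+\frac1K\Big)\le C\Big(\frac{n\beta^4}{\kappa^2}+1\Big)\le C(c\log d+1).$$
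There are at least $d/2$ values of $l$, and $d$ exceeds a large constant. By (9), the conditional success probability is at most $1/2$. Restoring the two exceptional events, the average success probability in the original experiment is at most $0.52<3/4$. ∎

## Appendix D: Proof of Theorem 4.1

Put $p=s-1$ and $m=\lceil n^{1/(p+4)}\rceil$. Constants in this appendix may depend on $s$. Taking $d\ge C_s$ makes $\beta$ as small as needed.

### D.1 Upper Bound

**Lemma D.1.** *For $m\ge2$, there is a partition of $\mathbb R^p$ into at most $Cm^p$ convex cells such that $e(\mathcal P)\le Cm^{-2}$ for every convex $1$-Lipschitz $g$.*

*Proof.* Let $b=\lceil2\log m\rceil$. Divide $[-b,b)^p$ into unit cubes $Q_j=j+[0,1)^p$. Divide $Q_j$ into $m_j^p$ equal cubes, where $m_j=\lceil me^{-\|j\|}\rceil$. Divide the complement of $[-b,b)^p$ into $2p$ unbounded boxes. The number of cells is at most $C(m^p+b^p)\le Cm^p$.

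On the unbounded boxes, the constant $g(0)$ has total error at most $Ce^{-b}\le Cm^{-2}$. For the cubes, we may assume by mollification that $g$ is smooth. On a cube $A$ of side $h$, two applications of the $L^1$ Poincaré inequality give
$$\inf_\ell\int_A|g-\ell|\le Ch^2\int_A\|\nabla^2g\|\le Ch^2\int_A\operatorname{tr}\nabla^2g.$$
The divergence theorem bounds $\int_{Q_j}\operatorname{tr}\nabla^2g$ by $2p$. So the cubes contribute at most $Cm^{-2}\sum_je^{2\|j\|}e^{-\|j\|^2/4}\le Cm^{-2}$. ∎

For every $l$ and every set $T\subset[d]\setminus\{l\}$ of size $p$, apply this partition to $x_T$. Run Algorithm 1 for $J=\lceil\log_2(100s)\rceil$ rounds, with $K\asymp m^p$ and $\Lambda=\log(200d^sJ)\asymp\log d$. Output the coordinates that are selected at least once.

For an active $l$, one of the sets $T$ contains the rest of the support, and we may take $\varepsilon=Cm^{-2}$. Then
$$\varepsilon\sqrt{\Lambda/n}+\sqrt{K\Lambda}/n\le C\sqrt{\log d}\;n^{-\frac{p+8}{2(p+4)}}.$$
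Let $n$ be a large constant multiple of $(\beta^{-4}\log d)^{(p+4)/(p+8)}$. The right side is then a small multiple of $\beta^2$, and $\beta^{-4/9}\le K\le n$. Hence $\Lambda\le C\beta^{-1/4}\le CK^{9/16}$, which gives $\Lambda\log^2(2K)\le C\sqrt{K\Lambda}$. Thus (5) holds. Lemma 2.2 bounds the error probability on the event (3) by $2d^sJe^{-\Lambda}+s2^{-J}\le0.02$.

### D.2 Lower Bound

Let $n=\lfloor c_1(\beta^{-4}\log d)^{(p+4)/(p+8)}\rfloor$ with $c_1\le1$ small. Since $\log d\le\beta^{-1/4}$ and $p\ge1$, we have $\beta m^2\le4\beta^{1/18}$.

Let $w$ be the first $p$ coordinates, and let $t=x_l$ for some $l>p$. Fix a nonzero smooth function $\chi$ supported in $(0,1)^p$. For independent random signs $\xi_j$ indexed by $j\in\{0,\dots,m-1\}^p$, set
$$q_\xi(w)=\sum_j\xi_j\chi(mw-j),\qquad\tilde f(w,t)=\tfrac12\sqrt{1+\|w\|^2}+a\,q_\xi(w)\,t+\eta t^2.$$
Here $a=C_3\beta$ and $\eta=C_4a^2m^2$, with $C_3,C_4$ large. Let $T=\log(1/\beta)$, and note that $am^2T\to0$ as $\beta\to0$.

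*Membership in the class.* On $[0,1]^p\times[-T,T]$, the Hessian in $w$ is at least $cI$. The mixed derivatives have norm at most $Cam$, and $\partial_t^2\tilde f=2\eta$. For $C_4$ large, the Schur complement is nonnegative. Outside the cube, $q_\xi$ vanishes. Hence $\tilde f$ is convex on the slab $|t|\le T$, where its gradient has norm at most $1/2+o(1)$.

Let $f$ be the supremum of the tangent planes of $\tilde f$ at points of the slab. It is convex and $1$-Lipschitz, and it equals $\tilde f$ on the slab. Each coordinate of $w$ has influence at least $c$. By symmetry in $t$ and Jensen's inequality, $I_l(f)\ge a\,\mathbb E|q_\xi|\,\mathbb P(|t|<T)\ge\beta$ for $C_3$ large. So $f\in\mathcal F(\infty,s,\beta)$.

*Divergence.* Since $n\le\beta^{-5}$, all samples lie in the slab with probability at least $0.99$. At this cost in total variation, replace $f$ by $\frac12\sqrt{1+\|w\|^2}+\Delta_\xi$, where
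$$\Delta_\xi=(a\,q_\xi(w)\,t+\eta t^2)\mathbb 1\{|t|\le T\},\qquad|\Delta_\xi|\le1.$$
Let $P_l$ be the resulting law averaged over $\xi$, and let $R$ be the law with $\Delta=0$. For an independent copy $\xi'$,
$$1+\chi^2(P_l\|R)=\mathbb E_{\xi,\xi'}\big(\mathbb E_xe^{\Delta_\xi\Delta_{\xi'}}\big)^n\le\mathbb E_{\xi,\xi'}\exp\big(n\mathbb E_x\Delta_\xi\Delta_{\xi'}+n\mathbb E_x\Delta_\xi^2\Delta_{\xi'}^2\big).$$
The terms that are odd in $t$ vanish, and the bumps have disjoint supports. Therefore, for some numbers $0\le\omega_j\le Cm^{-p}$,
$$\mathbb E_x\Delta_\xi\Delta_{\xi'}\le a^2\sum_j\omega_j\xi_j\xi'_j+3\eta^2,\qquad\mathbb E_x\Delta_\xi^2\Delta_{\xi'}^2\le C(a^4+\eta^4)\le C\eta^2.$$
Averaging over the signs with $\cosh v\le e^{v^2/2}$ gives
$$\mathrm{KL}(P_l\|R)\le C\big(n^2a^4m^{-p}+na^4m^4\big)\le C\beta^4n^{\frac{p+8}{p+4}}\le Cc_1\log d.$$
Apply (9) to the $d-p$ choices of $l$. For $c_1$ small and $d$ large, the average success probability in the original experiment is at most $0.51$. Hence $n^\star>n$, as claimed. ∎
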